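# SYSTEMS OF QUASI-EQUILIBRIUM PROBLEMS WITH VARIABLE WEIGHTS AND CONSTRAINED NASH EQUILIBRIA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finite systems of quasi-equilibrium problems in Hausdorff topological vector spaces are studied under a dense pseudomonotonicity condition in which the positive weights of the players may change with the pair of points being compared. The bifunctions are separately hemicontinuous in the first argument, and explicitly quasiconvex and lower semicontinuous in the second. The constraint map has convex values, a closed fixed point set and a segment-dense set of locally feasible points, and a coercivity condition holds. A solution is shown to exist if the weight of each player with a moving constraint set is bounded by a constant multiple of every other weight. The remaining players may have arbitrarily large weights, provided that no dense subset is used for them and the bifunctions are lower semicontinuous on polytopes in their variables. The bound is exact: every set of weights that violates it admits an unsolvable system in this class. The case of one player is a corrected form of a theorem of Ansari, Chan and Yang. Applications to weighted quasi-variational inequalities and constrained games with vector payoffs are given.

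## 1. INTRODUCTION

A standard way to solve a system of variational inequalities is to multiply the inequalities by positive weights, add them, and impose monotonicity on the sum. The idea goes back to Rosen [18]. It was developed in infinite dimensions by Konnov [15], by Allevi, Gnudi and Konnov [1], and in [3, 4, 5, 9]. In these works the weights are chosen once and for all.

Ansari, Chan and Yang [2] applied the method to quasi-variational inequalities and constrained Nash equilibrium problems. Their main result, [2, Theorem 4.1], concerns a scalar quasi-equilibrium problem whose bifunction is hemicontinuous and densely pseudomonotone, a notion due to Luc [17]. Systems are then handled through a fixed weighted sum. Later work on scalar problems covers quasimonotone data and lower semicontinuous constraint maps [6, 7, 10, 11], as well as operators that are pseudomonotone in the sense of Brézis [13]. When these monotonicity conditions are used for a system, they again bear on one fixed sum.

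In finite dimensional complementarity theory the weights are allowed to depend on the two points being compared. This is the content of the $P_*(\kappa)$ property [14] and of its nonlinear versions [19], and we borrow the idea from there. Two difficulties arise in the setting of [2]. There is no longer a single bifunction to which the KKM principle can be applied, and hemicontinuity does not allow a direct use of Brouwer's theorem.

Our purpose is to determine how freely the weights may vary. Let them range over a set $\Omega$ of positive vectors, and let $M$ be the set of players who may have moving constraints or for whom a dense subset is used. Under the convexity, continuity, feasibility and coercivity assumptions (A1)–(A4) below, dense pseudomonotonicity with weights in $\Omega$ guarantees a solution **if and only if**

$$\sup\{w_j/w_i:\ w\in\Omega,\ j\in M,\ i\in I\}<\infty .$$

When $M$ contains all players, hemicontinuity is the only continuity required in the first argument. To our knowledge neither direction was known for variable weights. The gain over the later literature concerns systems; for a single player we claim no advance on [6, 7, 10, 11]. Example 4.1 gives operators covered by our theorem for which no fixed weighted sum is quasimonotone or Brézis pseudomonotone.

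Section 2 contains the formulations and definitions. Section 3 relates them to games with vector payoffs. Section 4 proves the existence theorem and its converse, explains a correction that [2, Theorem 4.1] needs, and gives the applications.

## 2. PRELIMINARIES AND FORMULATIONS

Let $I=\{1,\dots,n\}$. For $i\in I$, let $K_i$ be a nonempty convex subset of a real Hausdorff topological vector space $X_i$, and put $K=\prod_{i\in I}K_i$. We write $x=(x^i,x_i)$, and $x_S=(x_i)_{i\in S}$ for $S\subseteq I$. A *box* is a product $P=\prod_i P_i$ of nonempty polytopes $P_i\subseteq K_i$. Its topology is the Euclidean one.

Let $A_i:K\to2^{K_i}$ and $\psi_i:K\times K_i\to\mathbb R$ be given. Put

$$A(x)=\prod_{i\in I}A_i(x),\qquad \operatorname{Fix}A=\{x\in K:x\in A(x)\},\qquad \Psi(x,y)=\big(\psi_i(x,y_i)\big)_{i\in I}.$$

We study the *system of quasi-equilibrium problems*

$$\text{(SQEP)}\quad\text{find }\bar x\in\operatorname{Fix}A\text{ such that }\psi_i(\bar x,z)\ge0\text{ for all }i\in I,\ z\in A_i(\bar x).$$

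For $n=1$ this is the problem (QEP) of [2].

Given maps $f_{ir}:K\to X_i^*$, $r=1,\dots,\ell_i$, and vectors $W_i\in\mathbb R^{\ell_i}_+\setminus\{0\}$, set $T_i=\sum_rW_{ir}f_{ir}$. The choice

$$\psi_i(x,z)=\langle T_i(x),z-x_i\rangle\tag{2.1}$$

gives the *system of weighted quasi-variational inequalities* (SWQVI) of [2]. The vectors $W_i$ weigh the criteria of one player and stay fixed. The weights that will vary are those of the players.

**Definition 2.1.** A subset $S$ of a convex set $U$ is *segment-dense* in $U$ if each $z\in U$ lies in the closure of $[z,z^0]\cap S$ for some $z^0\in S$ (cf. [17]).

**Definition 2.2.** A function $h$ on a convex set is *explicitly quasiconvex* if

$$h(tz+(1-t)z')\le\max\{h(z),h(z')\}\quad\text{for }0<t<1,$$

with strict inequality when $h(z)\ne h(z')$. A function on $K$ is *separately hemicontinuous* if it is continuous on every segment along which only one component $x_i$ varies.

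**Definition 2.3.** The set of *locally feasible points* of player $i$ at $x$ is

$$A_i^\circ(x)=\{z\in K_i: z\in A_i(x')\text{ for all }x'\text{ in some neighborhood of }x\text{ in }K\}.$$

We put $A^\circ(x)=\prod_iA_i^\circ(x)$. For each $z$, the set $\{x:z\in A_i^\circ(x)\}$ is open in $K$.

**Definition 2.4.** Let $\Omega\subseteq\operatorname{int}\mathbb R^n_+$ be nonempty, let $K_i^0$ be segment-dense in $K_i$, and put $K^0=\prod_iK_i^0$. We call $\Psi$ *densely $\Omega$-pseudomonotone* if for every $x\in K$ and $y\in K^0$ there is $w\in\Omega$, depending on $x$ and $y$, such that

$$w\cdot\Psi(x,y)\ge0\ \Longrightarrow\ w\cdot\Psi(y,x)\le0 .$$

We call $(T_i)_{i\in I}$ *$\Omega$-monotone* if for all $x,y\in K$ there is $w\in\Omega$ with

$$\sum_iw_i\langle T_i(x)-T_i(y),x_i-y_i\rangle\ge0.$$

For the bifunctions (2.1), the second property implies the first with $K^0=K$. A one-point set $\Omega$ gives the usual weighted notions. For scalar components, $[1,1+4\kappa]^n$-monotonicity is the $P_*(\kappa)$ property.

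## 3. CONSTRAINED NASH EQUILIBRIUM PROBLEMS

Suppose that player $i$ wishes to minimize $\Phi_i:K\to\mathbb R^{\ell_i}$. A point $\bar x\in\operatorname{Fix}A$ is a *Pareto equilibrium* if

$$\Phi_i(\bar x)-\Phi_i(\bar x^i,z)\notin\mathbb R^{\ell_i}_+\setminus\{0\}\quad\text{for all }i\in I,\ z\in A_i(\bar x).$$

It is a *weak Pareto equilibrium* if the same holds with $\operatorname{int}\mathbb R^{\ell_i}_+$ in place of $\mathbb R^{\ell_i}_+\setminus\{0\}$.

We link the game to (SWQVI) by the inequality

$$W_i\cdot\Phi_i(x^i,z)-W_i\cdot\Phi_i(x)\ge\langle T_i(x),z-x_i\rangle\qquad(x\in K,\ z\in K_i).\tag{3.1}$$

It holds if the components of $\Phi_i$ are convex in $x_i$ and the $f_{ir}$ are their partial Gâteaux derivatives. The following observation is essentially [2, Proposition 3.2].

**Proposition 3.1.** *Under (3.1), each solution of (SWQVI) is a weak Pareto equilibrium. It is a Pareto equilibrium if every $W_i$ has positive entries.*

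*Proof.* At a solution $\bar x$, (3.1) gives $W_i\cdot(\Phi_i(\bar x)-\Phi_i(\bar x^i,z))\le0$ for $z\in A_i(\bar x)$. In either case, $W_i$ has positive inner product with each vector of the excluded set. ∎

## 4. EXISTENCE RESULTS

Fix $M\subseteq I$, put $L=I\setminus M$, and let $\Omega$ and $K_i^0$ be as in Definition 2.4. We use the following assumptions.

**(A1)** For all $i\in I$, $x\in K$ and $z\in K_i$: $\psi_i(x,x_i)=0$; $\psi_i(x,\cdot)$ is explicitly quasiconvex and lower semicontinuous; $\psi_i(\cdot,z)$ is separately hemicontinuous.

**(A2)** For all $i$ and $x$, the set $A_i(x)$ is nonempty and convex, and $A_i^\circ(x)\cap K_i^0$ is segment-dense in it. The set $\operatorname{Fix}A$ is closed in $K$.

**(A3)** For $l\in L$ we have $K_l^0=K_l$ and $A_l\equiv K_l$. For each $i\in I$, each fixed $x_M$ and each box $P$, the function $(x_L,z)\mapsto\psi_i((x_M,x_L),z)$ is lower semicontinuous on $\prod_{l\in L}P_l\times P_i$.

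**(A4)** There are a compact set $D\subseteq K$ and a finite set $C\subseteq K$ with the following property. For each $x\in K\setminus D$ there is $y\in C\cap A^\circ(x)$ such that, if $x\in\operatorname{Fix}A$, then $\psi_i(x,y_i)<0$ for some $i$.

**(A5)** $\Psi$ is densely $\Omega$-pseudomonotone.

**(A6)** There is $\kappa>0$ such that $w_j\le\kappa w_i$ for all $w\in\Omega$, $j\in M$ and $i\in I$.

If $M=I$, then (A3) follows from (A1). If $M=\emptyset$, then (A6) is void. If $K$ is compact, then (A4) holds with $D=K$.

The density requirement in (A2) holds, for instance, if $K_i^0=K_i$ and $A_i(x)=\{z\in K_i:h_i(x,z)\le0\}$, where $h_i(\cdot,z)$ is upper semicontinuous and $h_i(x,\cdot)$ is convex and takes a negative value.

Assumptions (A1)–(A6) are in force in Lemmas 4.1–4.5. For $u\in\mathbb R^n$ put

$$g(u)=\max_{i\in I}u_i+\kappa\sum_{j\in M}\min\{u_j,0\},\qquad G=\{u: g(u)>0,\ u_l\ge0\text{ for all }l\in L\}.$$

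The function $g$ is continuous and nondecreasing in each variable, and $\mathbb R^n_+\setminus\{0\}\subseteq G$. If $u\in G$ and $u_i$ is its largest entry, then (A6) gives

$$w\cdot u\ge w_iu_i+\sum_{j\in M}w_j\min\{u_j,0\}\ge w_i\,g(u)>0\qquad\text{for all }w\in\Omega.$$

Hence (A5) yields

$$x\in K,\quad y\in K^0,\quad\Psi(y,x)\in G\quad\Longrightarrow\quad\Psi(x,y)\notin G\cup\mathbb R^n_+.\tag{4.1}$$

The first lemma is a form of Minty's classical argument and uses only (A1).

**Lemma 4.1.** *Let $\psi_i(x,z)<0$, and put $x(t)=(x^i,\,x_i+t(z-x_i))$. For all small $t>0$ we have $\psi_i(x(t),p)>0$ whenever $p\in[x_i,x(t)_i)$.*

*Proof.* By hemicontinuity, $\psi_i(x(t),z)<0$ for small $t\in(0,1)$. The point $x(t)_i$ lies strictly between $p$ and $z$. If $\psi_i(x(t),p)\le0$, explicit quasiconvexity gives $\psi_i(x(t),x(t)_i)<0$, contrary to (A1). ∎

**Lemma 4.2.** *There are no $x,v\in K$ such that*

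(a) *$\Psi(x,v)\in\mathbb R^n_+\setminus\{0\}$ and $g(\Psi(v,x))>0$;*

(b) *for each $l\in L$, either $v_l=x_l$ or $\psi_l(v,x_l)>0$.*

*Proof.* Suppose that such points exist. For each $j\in M$ in turn, move $v_j$ slightly along a segment to a point of $K_j^0$. Along this segment $\Psi(v,x)$ is continuous and $g(\Psi(x,v))$ is lower semicontinuous. We can therefore preserve $g(\Psi(v,x))>0$, $g(\Psi(x,v))>0$ and the strict inequalities in (b).

The entries $\psi_l(x,v_l)$, $l\in L$, do not change. If $v_l=x_l$, then $\psi_l(v,x_l)$ remains $0$. At the end $v\in K^0$, and both $\Psi(v,x)$ and $\Psi(x,v)$ belong to $G$. This contradicts (4.1). ∎

The next lemma supplies the continuity needed for Brouwer's theorem. It shows that on a box, a direction of strict improvement for one player remains a direction of weak improvement when all players move slightly.

**Lemma 4.3.** *Let $P$ be a box, $\bar x\in P$, $z\in P_i$ and $\psi_i(\bar x,z)<0$. Then there are $t\in(0,1)$ and a neighborhood $N$ of $\bar x$ in $P$ such that*

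$$\psi_i\big(x,\,x_i+t(z-x_i)\big)\le0\qquad\text{for all }x\in N.$$

*Proof.* By Lemma 4.1, choose $t\in(0,1)$ such that $y=(\bar x^i,\bar x_i+t(z-\bar x_i))$ satisfies $\psi_i(y,\bar x_i)>0$. All other entries of $\Psi(y,\bar x)$ vanish. Thus $v=y$ satisfies

$$\psi_i(v,\bar x_i)>0,\qquad g(\Psi(v,\bar x))>0.\tag{4.2}$$

Let $S=M\cup\{i\}$. For $k\in S$ and $s_k\in(0,1)$, put $V_k=y_k+s_k(P_k-y_k)$, and let $E_k$ be the finite set of its vertices. Since $P_k$ is a polytope, $V_k$ is a neighborhood of $y_k$ in $P_k$.

We choose the numbers $s_k$ one after another so that (4.2) holds for every $v=(v_S,\bar x_{I\setminus S})$ with $v_S\in\prod_{k\in S}E_k$. This is possible by separate hemicontinuity: at each step, finitely many points satisfying (4.2) have their $k$th component moved from $y_k$ along finitely many segments.

Since $I\setminus S\subseteq L$, assumption (A3) shows that each function $x\mapsto\psi_k((v_S,x_{I\setminus S}),x_k)$ is lower semicontinuous on $P$. Hence $\bar x$ has a neighborhood $N$ in $P$ such that every $x\in N$ satisfies:

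- $\psi_i(v,x_i)>0$ and $g(\Psi(v,x))>0$ for all $v=(v_S,x_{I\setminus S})$ with $v_S\in\prod_{k\in S}E_k$;
- $x_k\in V_k$ for $k\in S\setminus\{i\}$, and $x_i+t(z-x_i)\in V_i$.

Suppose that $\psi_i(x,x_i+t(z-x_i))>0$ for some $x\in N$. A quasiconvex function on a polytope attains its maximum at a vertex. So there is $v_i\in E_i$ with $\psi_i(x,v_i)>0$. Likewise, since $\psi_k(x,x_k)=0$, for each $k\in S\setminus\{i\}$ there is $v_k\in E_k$ with $\psi_k(x,v_k)\ge0$. The points $x$ and $v=(v_S,x_{I\setminus S})$ then satisfy (a) and (b) of Lemma 4.2, which is impossible. ∎

We next show that a fixed point which is not a solution is excluded, together with a whole neighborhood, by a single test point.

**Lemma 4.4.** *Suppose that $\bar x\in\operatorname{Fix}A$ does not solve (SQEP). Then there are $y\in K^0$ and an open neighborhood $N$ of $\bar x$ in $K$ such that, for all $x\in N$,*

$$y\in A^\circ(x),\qquad\Psi(y,x)\in G,\qquad\min_{k\in I}\psi_k(x,y_k)<0 .$$

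*Proof.* Take $i\in I$ and $z\in A_i(\bar x)$ with $\psi_i(\bar x,z)<0$. By Lemma 4.1 and the convexity of $A_i(\bar x)$, there is $y=(\bar x^i,y_i)\in A(\bar x)$ such that (4.2) holds for $v=y$.

For each $j\in M$ in turn, use (A2) to move $y_j$ slightly along a segment into $A_j^\circ(\bar x)\cap K_j^0$, preserving (4.2). Call $l\in L$ *active* if $\psi_l(y,\bar x_l)>0$. At this stage every inactive $l\in L$ has $y_l=\bar x_l$.

Suppose that some inactive $l\in L$ has $\psi_l(y,z')<0$ for a point $z'\in K_l$. By Lemma 4.1, a small move of $y_l$ towards $z'$ makes $l$ active. By hemicontinuity, the move can be so small that all active players stay active and $g(\Psi(y,\bar x))>0$ is preserved. The other inactive players still have not been moved, so the step can be repeated.

After at most $|L|$ steps we obtain $y\in K^0\cap A^\circ(\bar x)$ with $g(\Psi(y,\bar x))>0$ such that, for each $l\in L$,

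$$\psi_l(y,\bar x_l)>0\qquad\text{or}\qquad\psi_l(y,\cdot)\ge0\text{ on }K_l .$$

By lower semicontinuity in the second argument, $\Psi(y,x)\in G$ for all $x$ near $\bar x$. Also $y\in A^\circ(x)$ for all $x$ near $\bar x$. The last assertion follows from (4.1). ∎

The fixed point construction in the next proof is in the style of Gale and Mas-Colell [12]. The closedness of $\operatorname{Fix}A$ is used as in [2], and the final step is the local Minty argument of Aussel and Hadjisavvas [8].

**Lemma 4.5.** *Let $Y_i\subseteq K_i$ be finite sets with $Y_i\cap A_i^\circ(x)\neq\emptyset$ for all $i\in I$ and $x\in K$. Then there is $x\in\operatorname{Fix}A$ such that $\psi_i(x,z)\ge0$ for all $i\in I$ and $z\in Y_i\cap A_i^\circ(x)$.*

*Proof.* Let $P=\prod_i\operatorname{co}Y_i$. For $z\in Y_i$, let $O_{i,z}$ be the set of $x\in P$ such that $z\in A_i^\circ(x)$ and at least one of the following holds:

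(α) $x\notin\operatorname{Fix}A$;

(β) for some $t\in(0,1)$, we have $\psi_i(x',x_i'+t(z-x_i'))\le0$ for all $x'\in P$ near $x$.

The set $O_{i,z}$ is open in $P$. Choose a continuous function $\lambda_{i,z}:P\to[0,\infty)$ that is positive exactly on $O_{i,z}$. The continuous map $R:P\to P$ given by

$$R_i(x)=\frac{x_i+\sum_{z\in Y_i}\lambda_{i,z}(x)\,z}{1+\sum_{z\in Y_i}\lambda_{i,z}(x)}$$

has a fixed point $x$ by Brouwer's theorem. Put $Z_i=\{z\in Y_i:x\in O_{i,z}\}$. The equation $R_i(x)=x_i$ shows that

$$Z_i\neq\emptyset\quad\Longrightarrow\quad x_i\in\operatorname{co}Z_i\subseteq A_i(x).\tag{4.3}$$

If $x\notin\operatorname{Fix}A$, then every $Z_i$ is nonempty, and (4.3) gives $x\in A(x)$, a contradiction. Therefore $x\in\operatorname{Fix}A$, and (β) holds for every element of every $Z_i$.

Suppose that $\psi_i(x,z_0)<0$ for some $z_0\in Y_i\cap A_i^\circ(x)$. Lemma 4.3 gives $z_0\in Z_i$, so $x_i\in\operatorname{co}Z_i$. By quasiconvexity and $\psi_i(x',x_i')=0$, condition (β) persists when $t$ is decreased. Thus one $t$ and one neighborhood serve for all $z\in Z_i$. Taking a convex combination and using quasiconvexity again, we obtain

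$$\psi_i\big(x',\,x_i'+t(x_i-x_i')\big)\le0\qquad\text{for all }x'\in P\text{ near }x.$$

Take $x'=(x^i,x_i+s(z_0-x_i))$ with $s>0$ small. The second argument then lies in $[x_i,x_i')$, which contradicts Lemma 4.1. ∎

We can now prove the main result.

**Theorem 4.1.** *Under (A1)–(A6), problem (SQEP) has a solution.*

*Proof.* Suppose that it has none. To each $\bar x\in D\cap\operatorname{Fix}A$, attach the pair $(y,N)$ given by Lemma 4.4. To each $\bar x\in D\setminus\operatorname{Fix}A$, attach a point $y\in A^\circ(\bar x)$ and an open neighborhood $N\subseteq K\setminus\operatorname{Fix}A$ on which $y\in A^\circ(x)$. These exist by (A2).

Finitely many of the sets $N$ cover $D$. Let $Y$ consist of the corresponding points $y$ and the points of $C$. By construction and (A4), for every $x\in K$ there is $y\in Y\cap A^\circ(x)$ such that

$$x\in\operatorname{Fix}A\quad\Longrightarrow\quad\min_{i\in I}\psi_i(x,y_i)<0 .$$

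Lemma 4.5, applied to the projections $Y_i$ of $Y$, gives a point $x$ for which this is false. ∎

The restriction on the weights cannot be weakened, whatever the set $\Omega$ may be.

**Theorem 4.2.** *Let $M\subseteq I$, and let $\Omega\subseteq\operatorname{int}\mathbb R^n_+$ be nonempty. Every system satisfying (A1)–(A5) has a solution if and only if (A6) holds.*

*If (A6) fails, there is an unsolvable system of the form (2.1) on weakly compact convex subsets of Hilbert spaces. Its operators are Lipschitz and $\Omega$-monotone, and only one player has a moving constraint set.*

*Proof.* Sufficiency is Theorem 4.1. Suppose that $w_j/w_i$ is unbounded on $\Omega$ for some $j\in M$ and $i\in I$. Then $i\ne j$. We give every other player the strategy set $\{0\}$ and the zero operator, and take $K^0=K$.

Let $K_i=[0,1]$, with variable $s$. Let $K_j$, with variable $u$, be the closed unit ball of $\ell^2$ in the weak topology. Let $e_0,e_1,\dots$ be the standard basis, and define $Q$ by $Qe_k=2^{-k}e_k$. Put

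$$T_i(s,u)=s+2\|u\|^2-1,\qquad T_j(s,u)=Qu+e_0 .$$

These operators are Lipschitz on $K$, and (A1) and the semicontinuity in (A3) are clear. Assumption (A4) holds with $D=K$.

Compare two points $(s,u)$ and $(s',u')$. If $u=u'$, the weighted sum in Definition 2.4 equals $w_i(s-s')^2\ge0$ for every $w$. If $u\ne u'$, then $\langle Q(u-u'),u-u'\rangle>0$, and the sum is positive when $w_j/w_i$ is large enough. So the operators are $\Omega$-monotone, and (A5) holds.

To define the constraints, put $\gamma(0)=0$. For $0<s\le1$, write $1/s=k+\tau$ with an integer $k\ge1$ and $0\le\tau<1$, and put

$$\gamma(s)=\cos(\pi\tau/2)\,e_k+\sin(\pi\tau/2)\,e_{k+1}.$$

The curve $\gamma$ is norm continuous on $(0,1]$, where it has norm $1$, and $\|Q\gamma(s)\|\to0$ as $s\to0$. Therefore

$$h(s,v)=\langle Q\gamma(s)+e_0,\ v-\gamma(s)\rangle$$

is continuous on $K_i\times K_j$. Set

$$A_i\equiv[0,1],\qquad A_j(s,u)=\{v\in K_j:h(s,v)\ge0\}.$$

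The set $\operatorname{Fix}A$ is closed. The function $h(s,\cdot)$ is affine, and $h(s,e_0)=1-\langle Q\gamma(s),\gamma(s)\rangle\ge\frac12$. Hence $\{v\in K_j:h(s,v)>0\}$ is segment-dense in $A_j(s,u)$, and it is contained in $A_j^\circ(s,u)$. This proves (A2).

Suppose that $(s,u)$ is a solution. Since both $u$ and $\gamma(s)$ belong to $A_j(s,u)$,

$$\langle Q\gamma(s)+e_0,u-\gamma(s)\rangle\ge0,\qquad\langle Qu+e_0,\gamma(s)-u\rangle\ge0 .$$

Adding gives $\langle Q(u-\gamma(s)),u-\gamma(s)\rangle\le0$, so $u=\gamma(s)$. If $s=0$, then $T_i(s,u)=-1$, and the inequality of player $i$ fails at $z=1$. If $s>0$, then $T_i(s,u)=s+1$, and it fails at $z=0$. Hence there is no solution. ∎

We turn to the case of one player.

**Corollary 4.1.** *Let $U$ be a nonempty convex subset of a Hausdorff topological vector space, and let $U^0$ be segment-dense in $U$. Assume the following.*

(i) *$B:U\to2^U$ has nonempty convex values, $\operatorname{Fix}B$ is closed, and $B^{-1}(y)$ is open in $U$ for $y\in U^0$.*

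(ii) *$B(x)\cap U^0$ is segment-dense in $B(x)$ for each $x\in U$.*

(iii) *$\psi:U\times U\to\mathbb R$ vanishes on the diagonal, is hemicontinuous in the first argument, and is explicitly quasiconvex and lower semicontinuous in the second.*

(iv) *$\psi(x,y)\ge0$ implies $\psi(y,x)\le0$ for $x\in U$ and $y\in U^0$.*

(v) *For some compact $V\subseteq U$ and some $\tilde y\in U$, we have $\tilde y\in B(x)$ and $\psi(x,\tilde y)<0$ for all $x\in U\setminus V$.*

*Then there is $\bar x\in B(\bar x)$ with $\psi(\bar x,y)\ge0$ for all $y\in B(\bar x)$.*

*Proof.* We have $B(x)\cap U^0\subseteq B^\circ(x)$, and $\tilde y\in B^\circ(x)$ on the open set $U\setminus V$. Apply Theorem 4.1 with $M=I=\{1\}$, $\Omega=\{1\}$, $D=V$ and $C=\{\tilde y\}$. ∎

**Remark 4.1.** Corollary 4.1 is [2, Theorem 4.1] in the form that its proof requires.

(a) Condition (ii) is asserted in the proof of [2, Lemma 4.1], but it does not follow from the hypotheses, and the theorem is false without it. Take

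$$U=V=[0,1]^2,\qquad U^0=U\setminus\big((0,1]\times\{0\}\big),\qquad\psi(x,y)=x_1-y_1.$$

With $p=(0,0)$, let $B(p)=[0,1]\times\{0\}$ and $B(x)=\{p\}$ for $x\ne p$. For $y\in U^0$, the set $B^{-1}(y)$ is $U$ or empty. The only fixed point is $p$, and $\psi(p,(1,0))<0$.

(b) Condition (iv) is Luc's form of dense pseudomonotonicity, and it is the form used in the proofs of [2]. The definition printed there restricts both points to $U^0$. Corollary 4.1 remains true under that reading, by the following argument in the manner of [8].

Moving $y$ and then $x$ into $U^0$, as in Lemma 4.2, shows that $\psi(x,y)$ and $\psi(y,x)$ are never both positive. Suppose that there is no solution. We cover $U$ by finitely many open sets $N_k$, with points $y^k$ such that $y^k\in B(x)$ on $N_k$, and such that either $N_k\cap\operatorname{Fix}B=\emptyset$ or $\psi(\cdot,y^k)\le0$ on $N_k$. For this, use $(U\setminus V,\tilde y)$, the construction of Lemma 4.4 at points of $V\cap\operatorname{Fix}B$, and (i), (ii) at the other points of $V$.

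A partition of unity on $\operatorname{co}\{y^k\}$ and Brouwer's theorem give $x\in\operatorname{co}\{y^k:x\in N_k\}$. Then $x\in B(x)$, and by quasiconvexity $\psi(x',x)\le0$ for all $x'$ near $x$. Lemma 4.1 now gives $\psi(x,\cdot)\ge0$, a contradiction.

Next we return to the problems of Sections 2 and 3.

**Theorem 4.3.** *Let $\psi_i$ be given by (2.1), and assume (A2) and (A4)–(A6). Suppose that $K_l^0=K_l$ and $A_l\equiv K_l$ for $l\in L$. Suppose also that, for all $i\in I$ and $d\in X_i$, the function $\langle T_i(\cdot),d\rangle$ is separately hemicontinuous and, for each fixed $x_M$, continuous in $x_L$ on products of polytopes.*

*Then (SWQVI) has a solution. If (3.1) also holds, the game has a weak Pareto equilibrium, and it has a Pareto equilibrium when every $W_i$ has positive entries.*

*Proof.* Each $\psi_i(x,\cdot)$ is continuous, affine and zero at $x_i$. When $x$ ranges over a segment or a box and $z$ over a polytope, $z-x_i$ stays in a finite dimensional subspace. Expanding it in a basis gives the continuity required in (A1) and (A3). The conclusion follows from Theorem 4.1 and Proposition 3.1. ∎

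Our last example shows that variable weights reach problems to which no fixed weighted sum is adapted.

**Example 4.1.** Let the $K_i$ be nonempty closed bounded convex subsets of Hilbert spaces, with their weak topologies. Let $T_i(x)=x_i-S_i(x)$, where for some $q\in(0,1)$

$$\max_i\|S_i(x)-S_i(y)\|\le q\rho,\qquad\rho=\max_i\|x_i-y_i\|.$$

For a player attaining $\rho$, the quantity $\langle T_i(x)-T_i(y),x_i-y_i\rangle$ is at least $(1-q)\rho^2$. For any other player it is at least $-\rho^2/4$. Give the former the weight $1$ and the others the weight $\delta=\min\{1,4(1-q)/n\}$. This shows that $(T_i)$ is $[\delta,1]^n$-monotone. By Theorem 4.3 with $M=I$, problem (SWQVI) is solvable for every constraint map satisfying (A2).

In particular, let $K_1=K_2$ be the closed unit ball of $\ell^2$, let $K_3=[0,20]$, and put

$$S_1(x)=S_2(x)=\frac9{10}\Big(\frac{x_3}{20}x_1+\Big(1-\frac{x_3}{20}\Big)x_2\Big),\qquad S_3(x)=\frac9{10}\|x_1\|.$$

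We may take $q=0.99$. Fix any positive weights $w$, and let $T^w=(w_iT_i)_i$. If $w_1\le w_2$, set $\bar x=(0,0,20)$ and $x^{k,\pm}=(\pm e_k,\pm e_k/2,20)$. Then

$$\langle T^w(x^{k,\pm}),x^{k,\pm}-\bar x\rangle=\frac{w_1}{10}-\frac{w_2}{5}<0 .$$

Consequently $\langle T^w(x^{k,\pm}),x^{k,\mp}-x^{k,\pm}\rangle>0$ for both signs. So $T^w$ is not quasimonotone and, being continuous, it is not densely pseudomonotone.

Moreover, $x^{k,+}\to\bar x$ weakly, while the displayed quantity is a negative constant. So $T^w$ is not pseudomonotone in the sense of Brézis, and $x\mapsto\langle T^w(x),\bar x-x\rangle$ is not weakly upper semicontinuous, as Fan's minimax inequality [16] would require. If $w_2\le w_1$, the same conclusions follow with $\bar x=0$ and $x^{k,\pm}=(\pm e_k/2,\pm e_k,0)$.

**Remark 4.2.** (a) Assumption (A5) is a real hypothesis in the application to games. Contrary to [2, Lemma 4.3], weighted monotonicity does not follow from convexity of the payoffs in each variable, as $\Phi_1=\Phi_2=x_1x_2$ on $\mathbb R^2$ shows.

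(b) The semicontinuity condition in (A3) is used only in Lemma 4.3. We do not know whether it can be omitted when $L\ne\emptyset$.

## REFERENCES

1. E. Allevi, A. Gnudi and I. V. Konnov, Generalized vector variational inequalities over product sets, *Nonlinear Analysis*, **47** (2001), 573–582.
2. Q. H. Ansari, W. K. Chan and X. Q. Yang, Weighted quasi-variational inequalities and constrained Nash equilibrium problems, *Taiwanese Journal of Mathematics*, **10** (2006), 361–380.
3. Q. H. Ansari and Z. Khan, Relatively B-pseudomonotone variational inequalities over product of sets, *Journal of Inequalities in Pure and Applied Mathematics*, **4(1)** (2003), Article 6.
4. Q. H. Ansari, Z. Khan and A. H. Siddiqi, Weighted variational inequalities, *Journal of Optimization Theory and Applications*, **127** (2005), 263–283.
5. Q. H. Ansari, S. Schaible and J. C. Yao, Generalized vector quasi-variational inequality problems over product sets, *Journal of Global Optimization*, **32** (2005), 437–449.
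6. D. Aussel and J. Cotrina, Quasimonotone quasivariational inequalities: existence results and applications, *Journal of Optimization Theory and Applications*, **158** (2013), 637–652.
7. D. Aussel, J. Cotrina and A. Iusem, An existence result for quasi-equilibrium problems, *Journal of Convex Analysis*, **24** (2017), 55–66.
8. D. Aussel and N. Hadjisavvas, On quasimonotone variational inequalities, *Journal of Optimization Theory and Applications*, **121** (2004), 445–450.
9. M. Beldiman, On weighted equilibrium problems, *Proceedings of the Romanian Academy, Series A*, **9(2)** (2008).
10. J. Cotrina, A. Hantoute and A. Svensson, Existence of quasi-equilibria on unbounded constraint sets, *Optimization*, **71** (2022), 337–354.
11. J. Cotrina and A. Svensson, Finite intersection property for bifunctions and existence for quasi-equilibrium problems, arXiv:2002.04769.
12. D. Gale and A. Mas-Colell, An equilibrium existence theorem for a general model without ordered preferences, *Journal of Mathematical Economics*, **2** (1975), 9–15.
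13. C. Kanzow and D. Steck, Quasi-variational inequalities in Banach spaces: theory and augmented Lagrangian methods, *SIAM Journal on Optimization*, **29** (2019), 3174–3200.
14. M. Kojima, N. Megiddo, T. Noma and A. Yoshise, *A Unified Approach to Interior Point Algorithms for Linear Complementarity Problems*, Springer, Berlin, 1991.
15. I. V. Konnov, Relatively monotone variational inequalities over product sets, *Operations Research Letters*, **28** (2001), 21–26.
16. Ky Fan, A minimax inequality and applications, in *Inequalities III*, edited by O. Shisha, Academic Press, New York, 1972, 103–113.
17. D. T. Luc, Existence results for densely pseudomonotone variational inequalities, *Journal of Mathematical Analysis and Applications*, **254** (2001), 291–308.
18. J. B. Rosen, Existence and uniqueness of equilibrium points for concave $n$-person games, *Econometrica*, **33** (1965), 520–534.
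19. Y. B. Zhao and G. Isac, Quasi-$P_*$-maps, $P(\tau,\alpha,\beta)$-maps, exceptional family of elements, and complementarity problems, *Journal of Optimization Theory and Applications*, **105** (2000), 213–231.
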